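# A Sharp Multiplier Threshold for Uniform Local Convergence under Second-Order Sufficiency in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth, possibly nonconvex constrained problems in Hilbert spaces near a solution that satisfies the second-order sufficient condition. No constraint qualification is imposed. We ask how accurate the initial multiplier must be for this solution to be computable from a nearby primal point. Cost is counted in first-order evaluations and projections, in the worst case over all problems with given smoothness and second-order constants and a given second derivative $B$ of the constraint mapping at the solution. These data are known to the method. We show that the critical multiplier error is $2c/\beta(B)$, where $c$ is the coercivity constant and $\beta(B)$ is an essential norm of $B$. Below this value, a deterministic multiplier method reaches primal accuracy $\varepsilon$ at cost $O(1/\varepsilon)$. Above it, if the smoothness bound is large enough, no deterministic or randomized method can halve the initial primal error bound at bounded cost, however small that error bound is. We also estimate the cost by powers of packing numbers of $B$, from above and, when slack variables are admitted, from below.

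**Keywords.** Multiplier method, Hilbert space, second-order sufficient condition, degenerate constraints, local convergence, oracle complexity.

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C48, 90C60.

## 1 Introduction

Let $X$ and $H$ be real Hilbert spaces. This paper is concerned with the problem

$$\underset{x\in C}{\text{minimize}}\ f(x)\quad\text{subject to}\quad G(x)\in\mathcal K, \tag{P}$$

where $f:X\to\mathbb R$ and $G:X\to H$ are continuously differentiable, and $C\subseteq X$ and $\mathcal K\subseteq H$ are nonempty, closed and convex. Constraint qualifications often fail for such problems, so one would like a local convergence theory based on the second-order sufficient condition (SOSC) alone.

For finite-dimensional nonlinear programs, Fernández and Solodov obtained such a theory for stabilized SQP and augmented Lagrangian methods [9, 10]. They require the initial multiplier to be close to a multiplier at which SOSC holds. Börgens, Kanzow and Steck [3] removed this requirement, even for Banach spaces $X$. Their result gives strong primal convergence without a rate. It assumes that each iterate is an approximate global minimizer of a nonconvex augmented Lagrangian on a ball around the unknown solution. Rates are available in related settings under further regularity assumptions [7, 12, 16].

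This leaves open whether proximity of the multiplier is needed by a method that must compute its iterates from derivatives and projections. We answer this question for bounds that are uniform over a problem class, which is the kind of bound needed for mesh independence. Let $c$ be the constant in SOSC, let $B=G''(\bar x)$, and let $D$ bound the error of the initial multiplier. We introduce the *essential curvature* $\beta(B)$, which is the part of the form $(\mu,B(v,v))$ that cannot be removed by finitely many linear restrictions on $v$ and $\mu$. Our main result, Theorem 7.1, identifies

$$D_*=\frac{2c}{\beta(B)}$$

as the critical radius.

- If $D<D_*$, a first-order multiplier method reaches accuracy $\varepsilon$ at cost $O(1/\varepsilon)$ from a primal neighborhood of uniform size.
- If $D>D_*$ and the smoothness bound of the class is large enough, no method passes from distance $\delta$ to distance $\delta/2$ at bounded cost, for any $\delta\in(0,1]$.

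Thus a multiplier estimate can be dispensed with precisely when $\beta(B)=0$. Complete continuity of $G$ is sufficient for this. The order $1/\varepsilon$ is the one that Ouyang and Xu [14] showed to be unavoidable for deterministic first-order methods on strongly convex problems with affine constraints.

Our second result, Theorem 7.3, has constants that do not depend on the dimension. It bounds the cost by powers of the number of nearly orthogonal directions in which the curvature exceeds a level near $2c/D$. The lower bound admits slack variables. For $D>2c$, the cost turns out to be polynomial in the dimension for componentwise complementarity constraints and exponential for rank-one matrix constraints.

The closest earlier positive result known to us is due to Clason, Mazurenko and Valkonen [6]. For a nonlinear primal-dual splitting method, their Proposition 3.2 and Lemma 3.6 give an admissible dual radius of essentially twice a growth constant divided by the Lipschitz constant of $G'$. That growth condition is not restricted to a critical cone. A related smallness condition is classical in Tikhonov regularization [8]. So a sufficient condition with the factor 2 is known. The new points are that SOSC on the critical cone suffices, that the norm of $B$ can be replaced by $\beta(B)$, and that no method can enlarge the resulting radius.

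### Discussion of the Problem Setting

The factor 2 can be seen in the scalar problem of minimizing $-\frac c2x^2$ subject to $\frac12(x^2-\delta x)=0$. At the KKT point $(\delta,2c)$, the Hessian of the Lagrangian is $c$. There is a second KKT point $(0,0)$, at arbitrarily small primal distance and at dual distance exactly $2c$. A method can resolve finitely many such ambiguities by trial. The essential curvature measures whether infinitely many independent ones remain.

We use the SOSC of [3, Definition 6.1], which is adapted from [2], and take it with respect to $H$. In contrast to [3], the space $X$ must be a Hilbert space. Our lower bounds concern the worst case over a class, so they do not contradict convergence on each individual problem.

Section 2 defines the problem class and the curvature quantities. The algorithm is stated in Section 3 and analyzed in Sections 4 and 5. Section 6 contains the lower bounds, and Section 7 combines the two sides. Applications and final remarks follow in Sections 8 and 9.

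### Notation

Hilbert spaces are identified with their duals. We write $(\cdot,\cdot)$ for scalar products, $\rightharpoonup$ for weak convergence, and $\mathbb B$ for the closed unit ball of $X$. For a closed convex set $S$, the symbols $P_S$, $d_S$, $\mathcal T_S$ and $\mathcal N_S$ denote the projection, distance, tangent cone and normal cone. Primes denote derivatives with respect to $x$.

## 2 Preliminaries

The Lagrangian of (P) is $\mathcal L(x,\lambda)=f(x)+(\lambda,G(x))$. A pair $(\bar x,\bar\lambda)$ is a *KKT point* if $-\mathcal L'(\bar x,\bar\lambda)\in\mathcal N_C(\bar x)$ and $\bar\lambda\in\mathcal N_{\mathcal K}(G(\bar x))$. We abbreviate $\bar z:=G(\bar x)$ and $Q:=\mathcal L''(\bar x,\bar\lambda)$. For $\eta>0$, the extended critical cone is

$$\mathcal C_\eta:=\{v\in\mathcal T_C(\bar x):\ f'(\bar x)v\le\eta\|v\|,\ \operatorname{dist}(G'(\bar x)v,\mathcal T_{\mathcal K}(\bar z))\le\eta\|v\|\}.$$

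Fix a bounded symmetric bilinear map $B:X\times X\to H$ and numbers $c,\eta,D>0$ and $L\ge\max\{1,\|B\|\}$. Fix also a nondecreasing function $\omega:[0,1]\to[0,\infty)$ that is positive on $(0,1]$ and satisfies $\omega(s)\to0$ as $s\to0$. We call $c,\eta,D,L,\omega$ the *class constants*.

**Definition 2.1** (Problem class)**.** For $\delta\in(0,1]$, the class $\mathcal P(\delta)$ consists of all problems (P), together with a starting pair $(x^0,\lambda^0)\in C\times H$ and a KKT point $(\bar x,\bar\lambda)$, that have the following properties.

(i) The maps $f$ and $G$ are twice differentiable at $\bar x$, with $G''(\bar x)=B$, $\|f''(\bar x)\|\le L$ and $\|\bar\lambda\|\le L$. For $\|v\|\le1$, we have $\|G'(\bar x+v)\|\le L$ and

$$\|f'(\bar x+v)-f'(\bar x)-f''(\bar x)v\|\le\omega(\|v\|)\|v\|,\qquad \|G'(\bar x+v)-G'(\bar x)-B(v,\cdot)\|\le\omega(\|v\|)\|v\|.$$

(ii) SOSC holds: $Q(v,v)\ge c\|v\|^2$ for all $v\in\mathcal C_\eta$.

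(iii) $\|x^0-\bar x\|\le\delta$ and $\|\lambda^0-\bar\lambda\|\le D$.

Property (i) gives $\|Q\|\le2L^2$. By integration, it also gives, for $x=\bar x+v$ with $\|v\|\le1$,

$$\begin{aligned}
\|G(x)-\bar z-G'(\bar x)v-\tfrac12B(v,v)\|&\le\tfrac12\omega(\|v\|)\|v\|^2,\\
|\mathcal L(x,\bar\lambda)-\mathcal L(\bar x,\bar\lambda)-\mathcal L'(\bar x,\bar\lambda)v-\tfrac12Q(v,v)|&\le L\,\omega(\|v\|)\|v\|^2.
\end{aligned}\tag{2.1}$$

**Definition 2.2** (Cost)**.** An *oracle call* at $(x,v,\mu)\in X\times X\times H$ returns

$$f(x),\quad f'(x),\quad G(x),\quad G'(x)v,\quad G'(x)^*\mu,\quad P_C(x),\quad P_{\mathcal K}(\mu).$$

A *method* knows $B$, the class constants, $\delta$, $\varepsilon$ and $(x^0,\lambda^0)$. It chooses its calls and its output by arbitrary, possibly randomized, rules. We denote by $\operatorname{Cost}(\delta,\varepsilon)$ the least $N$ for which some method with at most $N$ calls returns a point within distance $\varepsilon$ of $\bar x$, with probability at least $1/2$ on every member of $\mathcal P(\delta)$. If there is no such $N$, the cost is $\infty$.

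To admit slack variables, we replace $X$ by $X\times H$ and $B$ by $B^s((v,z),(v',z')):=B(v,v')$. The resulting cost is denoted by $\operatorname{Cost}^s$.

**Definition 2.3** (Curvature quantities)**.**

(a) For finite-dimensional subspaces $X_0\subseteq X$ and $H_0\subseteq H$, let

$$\beta(X_0,H_0):=\sup\{(\mu,B(v,v)):\ v\perp X_0,\ \mu\perp H_0,\ \|v\|\le1,\ \|\mu\|\le1\}.$$

The *essential curvature* $\beta(B)$ is the infimum of these numbers.

(b) For $b>0$ and $\kappa\in(0,1)$, the *packing number* $n_B(b,\kappa)$ is the supremum of all $n\ge0$ for which there are unit vectors $v_1,\dots,v_n\in X$ and $\mu_1,\dots,\mu_n\in H$ with

$$(\mu_k,B(v_k,v_k))\ge b,\qquad |(v_j,v_k)|\le\kappa,\qquad|(\mu_j,\mu_k)|\le\kappa\qquad(j\ne k).$$

(c) A *$(b,\kappa)$-dictionary* is a pair of finite sets of unit vectors $\mathcal D_X\subseteq X$ and $\mathcal D_H\subseteq H$ with the following property. Whenever unit vectors $v,\mu$ satisfy $(\mu,B(v,v))>b$, we have $(e,v)\ge\kappa$ for some $e\in\mathcal D_X$, or $(e,\mu)\ge\kappa$ for some $e\in\mathcal D_H$. The *size* of the dictionary is $|\mathcal D_X|+|\mathcal D_H|$.

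**Lemma 2.4.**

(a) *If $0<b<\beta(B)$, there are orthonormal sequences $\{v_k\}$ and $\{\mu_k\}$ with $(\mu_k,B(v_k,v_k))\ge b$ for all $k$.*

(b) *The number $\beta(B)$ is the supremum of $\limsup_k(\mu_k,B(v_k,v_k))$ over all sequences $v_k\rightharpoonup0$ and $\mu_k\rightharpoonup0$ in the unit balls.*

(c) *If $b>\beta(B)$, there is a $(b,\kappa)$-dictionary for some $\kappa\in(0,1)$.*

(d) *If $n_B(b,\kappa)<\infty$, there is a $(b,\kappa)$-dictionary of size at most $4n_B(b,\kappa)$.*

(e) *A $(b,\kappa)$-dictionary for $B$ is a $(b,\kappa\min\{1,\sqrt{b/L}\})$-dictionary for $B^s$.*

*Proof.* For (a), apply the definition of $\beta(B)$ inductively to the spans of the vectors already chosen.

For $\|v\|,\|\mu\|\le1$, splitting both vectors orthogonally gives

$$(\mu,B(v,v))\le\beta(X_0,H_0)+\|B\|\big(2\|P_{X_0}v\|+\|P_{H_0}\mu\|\big).\tag{2.2}$$

This and (a) imply (b). For (c), choose $X_0,H_0$ with $\beta(X_0,H_0)<b$. If the left side of (2.2) exceeds $b$, one of the two projections has norm at least $(b-\beta(X_0,H_0))/(3L)$. Hence orthonormal bases of $X_0$ and $H_0$, taken with both signs, form a dictionary.

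For (d), take a family of maximal size in Definition 2.3(b). No pair can be added to it, so the vectors $\pm v_k$ and $\pm\mu_k$ form a dictionary. For (e), let $(v,z)$ and $\mu$ be unit vectors with $(\mu,B(v,v))>b$. Then $\|v\|^2>b/L$, and the dictionary property applies to $v/\|v\|$ and $\mu$. □

## 3 The Multiplier Method

The basic operation is a linearized step of Rockafellar's proximal method of multipliers [15]. For $(y,w)\in C\times H$ and $\sigma,\rho>0$, put $\ell(x):=G(y)+G'(y)(x-y)$ and consider the strongly convex problem

$$\underset{x\in C}{\text{minimize}}\ \ (f'(y),x)+\frac\sigma2\|x-y\|^2+\frac\rho2\,d_{\mathcal K}^2\Big(\ell(x)+\frac w\rho\Big).\tag{3.1}$$

An approximate solution $x\in C$ determines

$$z:=P_{\mathcal K}\Big(\ell(x)+\frac w\rho\Big),\qquad u:=\ell(x)-z,\qquad\lambda:=w+\rho u.\tag{3.2}$$

We solve (3.1) by the accelerated projected gradient method, started at $y$ with step size $(\sigma+\rho L^2)^{-1}$. Each iteration takes a fixed number of oracle calls. Suppose that $\|G'(y)\|\le L$, and let $x^*$ solve (3.1). Then the $j$th iterate lies in $C$, and its objective value exceeds the minimum by at most

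$$2(\sigma+\rho L^2)\|y-x^*\|^2/j^2.\tag{3.3}$$

See [1, Theorem 4.4], and [5] for the Hilbert space setting.

Trial points are compared by the merit function $\varphi(x):=f(x)+2L\,d_{\mathcal K}(G(x))$.

**Algorithm 3.1** (Multiplier method with dictionary moves)**.** Let a dictionary, parameters $\alpha,\sigma,h,r>0$ and positive integers $J,N$ be given. Set $D_1:=\sqrt{D^2+\alpha^2}$ and $k:=0$.

*Step 1.* Set $R:=2^{-k}r$ and $\rho:=\alpha^2/(\sigma R^2)$. If $R\le\varepsilon$, return $x^k$.

*Step 2.* Build a tree of depth $J$ with root $(x^k,\lambda^0)$. A node $(y,w)$ has the following children:

- the pair $(x,\lambda)$ obtained from $\lceil N/R\rceil$ accelerated iterations on (3.1), followed by (3.2);
- the pairs $(P_C(y+hRe),w)$ with $e\in\mathcal D_X$;
- the pairs $(y,w+he)$ with $e\in\mathcal D_H$.

Discard every child whose primal part is farther than $(1+D_1/\alpha)R$ from $x^k$.

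*Step 3.* Let $x^{k+1}$ minimize $\varphi$ among the primal parts of the nodes.

*Step 4.* Increase $k$ by one and return to Step 1.

If $D\|B\|<2c$, the empty dictionary will be admissible. The tree is then a single path, and the algorithm is a linearized multiplier method that periodically resets its multiplier to $\lambda^0$.

The map $B$ enters only through the dictionary. An approximation $B'$ of $B$ is enough to construct one, because a $(b-\|B-B'\|,\kappa)$-dictionary for $B'$ is a $(b,\kappa)$-dictionary for $B$.

## 4 Consequences of the Second-Order Condition

In this section and the next, we consider a member of $\mathcal P(\delta)$. For $x\in C$ and $z\in\mathcal K$, define

$$v:=x-\bar x,\qquad\zeta:=\bar z+G'(\bar x)v-z,\qquad g:=\mathcal L'(\bar x,\bar\lambda)v+(\bar\lambda,\bar z-z).\tag{4.1}$$

The KKT conditions give $g\ge0$. Outside the critical cone, $g$ and $\zeta$ make up for the missing coercivity of $Q$.

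**Lemma 4.1.** *Let $r_1:=\eta/(4(c+2L^2))$ and $M:=4L^2(c+2L^2)/\eta^2$. If $\|v\|\le r_1$, then*

$$Q(v,v)+\tfrac12g+M\|\zeta\|^2\ge c\|v\|^2.$$

*Proof.* For $v\in\mathcal C_\eta$, this follows from SOSC. Suppose that $v\notin\mathcal C_\eta$. We have $v\in\mathcal T_C(\bar x)$ and

$$f'(\bar x)v=g-(\bar\lambda,\zeta),\qquad\operatorname{dist}(G'(\bar x)v,\mathcal T_{\mathcal K}(\bar z))\le\|\zeta\|.$$

It follows that $\eta\|v\|<g+L\|\zeta\|$. Thus $g\ge\eta\|v\|/2$ or $\|\zeta\|\ge\eta\|v\|/(2L)$. In either case $\frac12g+M\|\zeta\|^2\ge(c+2L^2)\|v\|^2$, and the claim follows from $\|Q\|\le2L^2$. □

The next lemma is a uniform version of the classical exactness of nonsmooth penalties under SOSC [11].

**Lemma 4.2.** *There is $r_2>0$, depending only on the class constants, such that all $x\in C$ with $\|v\|\le r_2$ and all $z\in\mathcal K$ satisfy*

$$\frac c4\|v\|^2\le\varphi(x)-f(\bar x)\le g+3L\|\zeta\|+5L^2\|v\|^2.$$

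*Proof.* Take $r_2\le\min\{1,r_1,1/M\}$ with $\omega(r_2)\le1$, and put $p:=G(x)-z$. By (2.1), we have $\|p-\zeta\|\le L\|v\|^2$ and

$$f(x)-f(\bar x)=g+\tfrac12Q(v,v)-(\bar\lambda,p)+e,\qquad|e|\le L\omega(\|v\|)\|v\|^2.$$

Since $d_{\mathcal K}(G(x))\le\|p\|$, the upper bound follows.

For the lower bound, choose $z=P_{\mathcal K}(G(x))$, so that $\|p\|=d_{\mathcal K}(G(x))\le L\|v\|$. Lemma 4.1 yields

$$\varphi(x)-f(\bar x)\ge\frac c2\|v\|^2+L\|p\|-M\|p\|^2-ML^2\|v\|^4-L\omega(\|v\|)\|v\|^2.$$

Here $M\|p\|^2\le L\|p\|$. It remains to decrease $r_2$ until $ML^2r_2^2+L\omega(r_2)\le c/4$. □

## 5 Local Convergence of the Algorithm

Fix $\alpha\in(0,1]$, and let $D_1$ and $\rho$ be as in Algorithm 3.1. We measure progress by

$$\Psi(y,w):=\|w-\bar\lambda\|^2+\frac{\alpha^2}{R^2}\|y-\bar x\|^2=\|w-\bar\lambda\|^2+\rho\sigma\|y-\bar x\|^2.$$

**Lemma 5.1** (One multiplier step)**.** *Let $\gamma>0$. There are $\sigma\ge8$ and $R_0>0$, depending only on $\alpha$, $\gamma$ and the class constants, with the following property.*

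*Let $0<R\le R_0$ and $0<t\le\sigma^{-2}$, and let $(y,w)\in C\times H$ satisfy $\Psi(y,w)\le D_1^2$. Let $x\in C$ solve (3.1) up to an error of $t^2R^2$ in the objective value. Define $z,u,\lambda$ by (3.2) and $v,\zeta,g$ by (4.1), and put $d:=y-\bar x$ and $s:=x-y$. Then*

$$\frac{\Psi(x,\lambda)-\Psi(y,w)}{2\rho}+\frac g2+\|s\|^2+\frac\rho4\|u\|^2\le(\gamma-c)\|d\|^2+\frac12(\bar\lambda-w,B(d,d))+tR^2\tag{5.1}$$

*and*

$$\|\zeta\|\le\|u\|+3L\|d\|(\|d\|+\|s\|).\tag{5.2}$$

*Proof.* In this proof, $K$ denotes constants that depend only on $c,\eta,L,D$. The bound on $\Psi$ gives

$$\|w-\bar\lambda\|\le D_1\le D+1,\qquad\rho\|d\|^2\le D_1^2/\sigma,\qquad\|d\|\le D_1R/\alpha.$$

Take $R_0$ so small that $\|d\|\le\min\{1,r_1/2\}$ and $\omega_d:=\omega(\|d\|)\le1/4$. Put $E:=\bar z-G(y)+G'(y)d$. Definition 2.1(i) and (2.1) imply

$$\|E-\tfrac12B(d,d)\|\le\tfrac32\omega_d\|d\|^2,\qquad\|E\|\le L\|d\|^2,\qquad\rho\|E\|^2\le\frac K\sigma\|d\|^2.\tag{5.3}$$

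Since $v=d+s$, we have

$$G'(y)v-(z-\bar z)=u+E.\tag{5.4}$$

Hence $\zeta=u+E+(G'(\bar x)-G'(y))v$. Together with $\|G'(\bar x)-G'(y)\|\le2L\|d\|$, this proves (5.2).

Up to the error $t^2R^2$, the pair $(x,z)$ minimizes the quadratic function

$$(x',z')\mapsto(f'(y),x')+\frac\sigma2\|x'-y\|^2+\frac\rho2\Big\|\ell(x')-z'+\frac w\rho\Big\|^2$$

on $C\times\mathcal K$. Compare it with $(1-t)(x,z)+t(\bar x,\bar z)$, divide by $t$, and use (5.4). This gives

$$(\mathcal L'(y,\lambda)+\sigma s,v)-(\lambda,z-\bar z)\le tR^2+W,\qquad W:=\frac t2\big(\sigma\|v\|^2+\rho\|u+E\|^2\big).$$

On the other hand, expanding the squares in $\Psi$ gives

$$\frac{\Psi(x,\lambda)-\Psi(y,w)}{2\rho}=\sigma(s,v)+(u,\lambda-\bar\lambda)-\frac\sigma2\|s\|^2-\frac\rho2\|u\|^2.$$

We combine these two relations and use (5.4) again. The result is

$$\frac{\Psi(x,\lambda)-\Psi(y,w)}{2\rho}\le-U-(\lambda-\bar\lambda,E)+W-\frac\sigma2\|s\|^2-\frac\rho2\|u\|^2+tR^2,\tag{5.5}$$

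where $U:=(\mathcal L'(y,\bar\lambda),v)+(\bar\lambda,\bar z-z)$. We estimate the first three terms on the right in turn.

First, $U\ge g+Q(d,v)-2L\omega_d\|d\|\|v\|$. Moreover,

$$Q(d,v)\ge c\|d\|^2-\tfrac12g-M\|\zeta\|^2-K\|s\|(\|d\|+\|s\|).$$

If $\|v\|\le r_1$, this follows from Lemma 4.1 and $Q(d,v)=Q(v,v)-Q(s,v)$. If $\|v\|>r_1$, then $\|s\|\ge\|d\|$, and the inequality holds because $c\|d\|^2+|Q(d,v)|\le K\|s\|^2$. Using (5.2), we conclude that

$$U\ge\tfrac12g+c\|d\|^2-2M\|u\|^2-K\|s\|(\|d\|+\|s\|)-K(\omega_d+\|d\|^2)\|d\|^2.$$

Second, $\lambda-\bar\lambda=w-\bar\lambda+\rho u$. Thus (5.3) and Young's inequality give

$$-(\lambda-\bar\lambda,E)\le\frac12(\bar\lambda-w,B(d,d))+\frac\rho8\|u\|^2+K\Big(\omega_d+\frac1\sigma\Big)\|d\|^2.$$

Third, $t\le\sigma^{-2}\le1/64$ and (5.3) give

$$W\le\|s\|^2+\frac\rho{64}\|u\|^2+\frac K\sigma\|d\|^2.$$

Finally, we use $K\|s\|\|d\|\le\frac\sigma4\|s\|^2+\frac{K^2}\sigma\|d\|^2$. The right side of (5.5) is then at most

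$$-\frac g2-\Big(\frac\sigma4-K\Big)\|s\|^2-\Big(\frac\rho3-2M\Big)\|u\|^2-\Big(c-K\Big[\frac1\sigma+\omega_d+\|d\|^2\Big]\Big)\|d\|^2+\frac12(\bar\lambda-w,B(d,d))+tR^2.$$

Choose $\sigma\ge8$ with $\sigma/4-K\ge1$ and $K/\sigma\le\gamma/2$. Then decrease $R_0$ so that $\rho\ge24M$ and $K(\omega_d+\|d\|^2)\le\gamma/2$. This proves (5.1). □

Apart from the tolerance, only the curvature term in (5.1) can obstruct progress. When that term is large, the dictionary contains a direction that points toward $\bar x$ or $\bar\lambda$. This alternative drives the next proof.

**Theorem 5.2** (Upper bound)**.** *Let $0<b<2c/D$, and suppose that $B$ has a $(b,\kappa)$-dictionary of size $m$. There are parameters for Algorithm 3.1, including $r\in(0,1]$, and a constant $K$, all depending only on $b$, $\kappa$ and the class constants, such that*

$$\|x^k-\bar x\|\le2^{-k}r$$

*for every iterate on every member of $\mathcal P(r)$. The algorithm stops after at most $(m+2)^K/\varepsilon$ oracle calls.*

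*Proof.* Choose $\alpha\in(0,1]$ with $bD_1<2c$, and define $\gamma>0$ by $2\gamma=c-bD_1/2$. Take $\sigma$ and $R_0$ from Lemma 5.1. Choose $r\le\min\{1,R_0\}$ with $(2+D_1/\alpha)r\le r_2$. A number $t\in(0,\sigma^{-2}]$ will be fixed below, and we set

$$h:=\kappa\min\{\sqrt t,\ bD_1/L\},\qquad K_1:=1+LD_1.$$

Assume inductively that $\|x^k-\bar x\|\le R=2^{-k}r$. Then $\Psi\le D_1^2$ at the root. A child with $\Psi\le D_1^2$ is never discarded. Consider any node $(y,w)$ with $\Psi(y,w)\le D_1^2$, and put $d=y-\bar x$.

*Case 1: $\|d\|\ge\sqrt t\,R$ and $(\bar\lambda-w,B(d,d))>bD_1\|d\|^2$.* In this case $bD_1/L\le\|\bar\lambda-w\|\le D_1$. The dictionary property applies to the unit vectors in the directions $\bar x-y$ and $\bar\lambda-w$. It provides either $e\in\mathcal D_X$ with $(e,\bar x-y)\ge hR$, or $e\in\mathcal D_H$ with $(e,\bar\lambda-w)\ge h$. Accordingly,

$$\|P_C(y+hRe)-\bar x\|^2\le\|d\|^2-h^2R^2\qquad\text{or}\qquad\|w+he-\bar\lambda\|^2\le\|w-\bar\lambda\|^2-h^2.$$

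Thus some child decreases $\Psi$ by at least $\alpha^2h^2$.

*Case 2: one of the two conditions fails.* The right side of (5.1) is then at most $-\gamma\|d\|^2+K_1tR^2$. Every solution of (3.1) with error at most $t^2R^2$ therefore satisfies

$$\frac{\Psi(x,\lambda)-\Psi(y,w)}{2\rho}+\Delta\le K_1tR^2,\qquad\Delta:=\frac g2+\|s\|^2+\frac\rho4\|u\|^2+\gamma\|d\|^2.\tag{5.6}$$

For the exact solution $x^*$, this shows that $\|x^*-y\|^2\le(\sigma D_1^2/(2\alpha^2)+K_1)R^2$. By (3.3), there is an integer $N$, depending only on $t$ and the constants fixed so far, such that $\lceil N/R\rceil$ iterations reach the error $t^2R^2$. With this $N$, inequality (5.6) holds for the child $(x,\lambda)$ that the algorithm computes.

If $\Delta\ge2K_1tR^2$, this child decreases $\Psi$ by at least $2\rho K_1tR^2=2\alpha^2K_1t/\sigma$.

If $\Delta<2K_1tR^2$, then $g$, $\|s\|^2$ and $\|d\|^2$ are $O(tR^2)$, and $\|u\|=O(\sqrt t\,R^2)$. The implied constants do not depend on $t$ or $R$. By (5.2), there is a constant $K_2$, also independent of $t$ and $R$, such that

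$$\|v\|^2\le K_2tR^2,\qquad g+3L\|\zeta\|+5L^2\|v\|^2\le K_2\sqrt t\,R^2.$$

We now fix $t$ so that $K_2\sqrt t\le\min\{1,c/16\}$. Then $\|x-\bar x\|\le R$, so the child is not discarded. Lemma 4.2 gives

$$\varphi(x)-f(\bar x)\le cR^2/16.\tag{5.7}$$

In summary, each node with $\Psi\le D_1^2$ has a retained child that either satisfies (5.7) or decreases $\Psi$ by at least

$$\tau:=\min\{\alpha^2h^2,\ 2\alpha^2K_1t/\sigma\}.$$

Choose $J>D_1^2/\tau$. Since $\Psi\ge0$, the tree contains a node that satisfies (5.7). All primal parts lie in $C$ and within distance $r_2$ of $\bar x$. Step 3 and Lemma 4.2 therefore give $\frac c4\|x^{k+1}-\bar x\|^2\le cR^2/16$, which completes the induction.

The tree has at most $(m+2)^J$ nodes, including discarded children, and each costs $O(N/R)$ calls. The sum of $1/R$ over the stages with $R>\varepsilon$ is at most $2/\varepsilon$. This gives the stated bound. □

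## 6 Lower Bounds

Our first construction hides the solution at the tip of a cone attached to a small ball. Hiding a point in this way is a standard device in oracle lower bounds for convex bodies; compare [4]. What we need in addition is that the tip satisfies SOSC with constant $c$ and a multiplier of norm at most $D$.

The construction uses a number $\theta>2c$, a bounded linear map $A:X\to H$, a vector $y\in H$, and pairs $(p_k,\lambda_k)\in X\times H$ such that

$$\begin{gathered}
\tfrac34\le\|p_k\|\le1,\qquad\|\lambda_k\|\le D,\qquad B(p_k,p_k)=Ap_k+y,\\
(\lambda_k,y)=0,\qquad(\lambda_k,Ap_k)=\theta\|p_k\|^2.
\end{gathered}\tag{6.1}$$

For $\delta\in(0,1]$, we then set

$$G(x):=\tfrac12\big(B(x,x)-\delta Ax-\delta^2y\big),\qquad\mathcal K:=\{0\},\qquad x^0:=0,\qquad\lambda^0:=0.\tag{6.2}$$

Thus $G''=B$ and $G(\delta p_k)=0$ for every $k$.

**Lemma 6.1.** *Let $\theta>2c$ and $\Lambda>0$. There are $\kappa_0\in(0,1/2]$ and $L_0$, depending only on $c,D,\theta,\Lambda$, with the following property. Suppose that $\|A\|,\|B\|\le\Lambda$ and that (6.1) holds for all $k$ in a finite nonempty set $I$. Suppose also that, for some $\nu>0$, every unit vector $q$ satisfies $(q,p_k)>\kappa_0$ for at most $\nu|I|$ indices. Then*

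$$\operatorname{Cost}(\delta,\delta/2)\ge\frac1{2\nu}-1$$

*for all $L\ge L_0$, all $\eta$ and $\omega$, and all $\delta\in(0,1]$.*

*Proof.* Since $\theta>2c$, we can choose $a$ with $\theta/2<a<\theta-c$. The $k$th instance consists of (6.2) and

$$f(x):=-\frac a2\|x\|^2,\qquad C_k:=\delta\operatorname{conv}(\kappa_0\mathbb B\cup\{p_k\}),\qquad(\bar x,\bar\lambda):=(\delta p_k,\lambda_k).$$

The set $C_k$ is weakly compact, hence closed. Every element of $C_k-\bar x$ is a nonnegative multiple of a vector $\xi=e-p_k$ with $\|e\|\le\kappa_0$. By (6.1),

$$\delta^{-1}\mathcal L'(\bar x,\bar\lambda)\xi=\Big(a-\frac\theta2\Big)\|p_k\|^2+O(\kappa_0),\qquad Q(\xi,\xi)-c\|\xi\|^2=(\theta-a-c)\|p_k\|^2+O(\kappa_0).$$

The implied constants depend only on $c,D,\theta,\Lambda$. For small $\kappa_0$, both expressions are positive. Hence $(\bar x,\bar\lambda)$ is a KKT point, and the coercivity estimate of SOSC holds on all of $\mathcal T_{C_k}(\bar x)$. The remainders in Definition 2.1(i) vanish. The instance thus belongs to $\mathcal P(\delta)$ whenever $L\ge L_0:=\max\{1,\theta,D,3\Lambda\}$.

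Put $C_*:=\delta\kappa_0\mathbb B$. We claim that $(x,p_k)\le\kappa_0\|x\|$ implies

$$P_{C_k}(x)=P_{C_*}(x)\qquad\text{and}\qquad\|x-\delta p_k\|>\delta/2.\tag{6.3}$$

The first assertion is clear for $x\in C_*$. Otherwise, let $\hat x=\delta\kappa_0x/\|x\|$. Then $x-\hat x$ is a positive multiple of $x$, and $(x,x'-\hat x)\le0$ both for $x'\in C_*$ and for $x'=\delta p_k$. So $\hat x$ is the projection onto either set. The second assertion follows from

$$\|x-\delta p_k\|^2\ge\delta^2(\|p_k\|^2-\kappa_0^2)\ge\tfrac5{16}\delta^2.$$

Now take a method with at most $N$ calls, fix its random choices, and run it with the set $C_*$. Consider the $X$-components $x$ of its calls and its output. For all but $(N+1)\nu|I|$ indices $k$, all these points satisfy $(x,p_k)\le\kappa_0\|x\|$. For such $k$, (6.3) shows that the run on the $k$th instance is identical and fails. Averaging over the random choices gives an instance with success probability at most $(N+1)\nu$. □

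We next show that large essential curvature produces the data (6.1).

**Lemma 6.2.** *Let $2c<\theta<D\beta(B)$. Then (6.1) holds for an infinite orthonormal sequence $\{p_k\}$ and suitable $\lambda_k$, $y$ and $A$ with $\|A\|\le3\|B\|$.*

*Proof.* Choose $b\in(\theta/D,\beta(B))$, and let $\{p_k\}$ and $\{\mu_k\}$ be the orthonormal sequences from Lemma 2.4(a). Along a subsequence, $B(p_k,p_k)\rightharpoonup y$. The vectors $y_k:=B(p_k,p_k)-y$ converge weakly to zero and have norm at most $2\|B\|$. After passing to a further subsequence, we have $|(y_j,y_k)|\le2^{-j-k}\|B\|^2$ for $j\ne k$. It follows that $Ax:=\sum_{k\ge1}(p_k,x)y_k$ defines an operator with $\|A\|^2\le5\|B\|^2$.

Let $\mu_k'$ be the projection of $\mu_k$ onto $\{y\}^\perp$. Then $\mu_k'-\mu_k\to0$, so for large $k$,

$$(\mu_k',Ap_k)=(\mu_k',B(p_k,p_k))\ge\theta/D.$$

Discard the other indices and set $\lambda_k:=\theta\mu_k'/(\mu_k',Ap_k)$. □

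**Theorem 6.3** (Large essential curvature)**.** *Let $D\beta(B)>2c$. There is $L_0$, depending only on $B,c,D$, such that the following assertions hold for all $L\ge L_0$, all $\eta$ and $\omega$, and all $\delta\in(0,1]$.*

(a) *$\operatorname{Cost}(\delta,\delta/2)=\infty$, even on the subclass with quadratic $f$ and $G$ and with $\lambda^0=0$.*

(b) *No deterministic method with a bounded number of calls reaches accuracy $\delta/2$ on all members of $\mathcal P(\delta)$ with $C=X$, $\mathcal K=\{0\}$ and $\lambda^0=0$.*

*Proof.* Fix $\theta\in(2c,D\beta(B))$ and take the data of Lemma 6.2.

(a) By Bessel's inequality, Lemma 6.1 applies to any $n$ of the indices with $\nu=1/(\kappa_0^2n)$. Let $n\to\infty$.

(b) We use a resisting oracle in the sense of [13]. Keep (6.2), let $C=X$, and put $g_k:=(B(p_k,\cdot)-\frac12A)^*\lambda_k$. Then

$$G'(\delta p_k)^*\lambda_k=\delta g_k,\qquad(g_k,p_k)=\theta/2,\qquad\|g_k\|\le3D\|B\|.$$

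Along a subsequence, $g_k\rightharpoonup g_*$. Put $q_k:=g_k-g_*$, so that $q_k\rightharpoonup0$ and $(q_k,p_k)\to\theta/2$. For a constant $a>0$, define self-adjoint operators

$$S_kx:=\big((q_k,p_k)-a\big)(p_k,x)\,p_k-(p_k,x)\,q_k-(q_k,x)\,p_k.$$

They satisfy $S_kp_k=-ap_k-q_k$, and $S_kx\to0$ for every fixed $x$. Set

$$f_*(x):=\frac a2\|x\|^2-\delta(g_*,x),\qquad\tilde f_k(x):=f_*(x)+\frac12(x,S_kx).$$

Then $\tilde f_k'(\delta p_k)=-\delta g_k$, so $(\delta p_k,\lambda_k)$ is a KKT point for the objective $\tilde f_k$.

The corresponding Hessian $Q_k$ of the Lagrangian is the sum of $aP_{\{p_k\}^\perp}$ and an operator of norm at most $K$, where $K$ is independent of $a$, $k$ and $\delta$. Moreover, $Q_k(p_k,p_k)=\theta-(q_k,p_k)\to\theta/2>c$. For $v=\tau p_k+v'$ with $v'\perp p_k$, we obtain

$$Q_k(v,v)\ge\big(\tfrac\theta2-o(1)\big)\tau^2-2K|\tau|\|v'\|+(a-K)\|v'\|^2.$$

We can therefore fix $a$, depending only on $B,c,D$, such that $Q_k(v,v)\ge c\|v\|^2$ for all $v\in X$ and all large $k$.

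Run the method with the objective $f_*$. Let $x_1,\dots,x_n$ be the distinct points at which it evaluates the objective, and let $x_0$ be its output. Since $p_k\rightharpoonup0$, we have $\|x_j-\delta p_k\|>3\delta/4$ for $0\le j\le n$ and large $k$.

For $1\le j\le n$, choose a smooth radial cutoff function $\chi_j$ that equals one near $x_j$. We take the supports to be pairwise disjoint balls of radius at most $\delta/4$. Define

$$f_k(x):=\tilde f_k(x)-\sum_{j=1}^n\chi_j(x)\Big[\tfrac12(x_j,S_kx_j)+(S_kx_j,x-x_j)\Big].$$

The values and gradients of $f_k$ and $f_*$ agree at $x_1,\dots,x_n$. For large $k$, the sum vanishes within distance $\delta/2$ of $\delta p_k$. Its gradient tends to zero uniformly as $k\to\infty$, so it is eventually bounded by $\omega(\delta/2)\delta/2$.

Hence, for large $k$, the instance with objective $f_k$ belongs to $\mathcal P(\delta)$, provided that $L$ exceeds a constant depending only on $B,c,D$. On this instance the method still returns $x_0$, and it fails. □

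In finite dimensions $\beta(B)=0$, and the question becomes how large the finite cost is. For this we need two facts about finite sets in a Hilbert space.

**Lemma 6.4.** *Let $s\in(0,1)$.*

(a) *Let $v_k$ be unit vectors with $|(v_j,v_k)|\le s^2/2$ for $j\ne k$. If $\|q\|\le1$, then $(q,v_k)>s$ holds for fewer than $2/s^2$ indices.*

(b) *Let $y_1,\dots,y_n$ lie in the unit ball, and put $J:=\lfloor s^{-2}\rfloor+1$. There are a vector $y_*$ and an index set $I$ with $|I|\ge n^{1/J}$ and $\|y_k-y_*\|\le1$ for $k\in I$, such that every $q$ with $\|q\|\le1$ satisfies $(q,y_k-y_*)>s$ for at most $n^{-1/J}|I|$ indices $k\in I$.*

*Proof.* (a) If $m\ge1$ of the vectors have the property, their sum has squared norm greater than $m^2s^2$ and at most $m+m^2s^2/2$. Thus $m<2/s^2$.

(b) Start with all indices and $y_*=0$. If some $q$ violates the last assertion, keep only the indices with $(q,y_k-y_*)>s$ and replace $y_*$ by $y_*+sq$. This retains more than the fraction $n^{-1/J}$ of the indices. It decreases $\|y_k-y_*\|^2$ by at least $s^2$ for each retained index. The procedure therefore stops after at most $J-1$ repetitions. □

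**Theorem 6.5** (Packing lower bound)**.** *Let $b>2c/D$ and $\Lambda_0>0$. There are $\kappa\in(0,1)$, $K$ and $L_0$, depending only on $b,c,D,\Lambda_0$, such that*

$$\operatorname{Cost}^s(\delta,\delta/2)\ge K^{-1}n_B(b,\kappa)^{1/K}-1$$

*whenever $\|B\|\le\Lambda_0$, $L\ge L_0$ and $\delta\in(0,1]$.*

*Proof.* Choose $\theta\in(2c,bD)$ and $\tau\in(0,1/4]$ with $D(1-\tau)^2(b-\tau\Lambda_0)\ge\theta$. Take $\kappa_0$ and $L_0$ from Lemma 6.1 for $\Lambda=\Lambda_0/\tau$, and put $\kappa:=\min\{\tau^2/2,\kappa_0^2/8\}$.

Let $(v_k,\mu_k)$, $1\le k\le n$, be a family as in Definition 2.3(b), with $n\ge1$. Apply Lemma 6.4(b) with $s=\kappa_0/2$ to the vectors $y_k:=B(v_k,v_k)/\Lambda_0$. This gives $J$, $y_*$ and $I$. Put $m:=n^{1/J}\le|I|$. If $m<8/\tau^2$, the bound is trivial for $K\ge\max\{J,8/\tau^2\}$. So assume that $m\ge8/\tau^2$.

On $X\times H$, define

$$p_k:=\big((1-\tau)v_k,\ \tau(y_k-y_*)\big),\qquad A(v,z):=\frac{(1-\tau)^2\Lambda_0}\tau z,\qquad y:=(1-\tau)^2\Lambda_0y_*.$$

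Then $\|A\|\le\Lambda$. For $k\in I$, we have $3/4\le\|p_k\|\le1$ and $B^s(p_k,p_k)=Ap_k+y$.

Let $\mu_k'$ be the projection of $\mu_k$ onto $\{y\}^\perp$. By Lemma 6.4(a), we have $\|\mu_k'-\mu_k\|\le\tau$ for all but at most $4/\tau^2$ indices. The remaining indices of $I$ form a set $I'$ with $|I'|\ge|I|/2$. For $k\in I'$,

$$(\mu_k',Ap_k)=(1-\tau)^2(\mu_k',B(v_k,v_k))\ge(1-\tau)^2(b-\tau\Lambda_0)\ge\theta/D.$$

Hence $\lambda_k:=\theta\|p_k\|^2\mu_k'/(\mu_k',Ap_k)$ completes the data (6.1) for $B^s$.

If a unit vector $q=(q_1,q_2)$ satisfies $(q,p_k)>\kappa_0$, then $(q_1,v_k)>\kappa_0/2$ or $(q_2,y_k-y_*)>\kappa_0/2$. By Lemma 6.4, the number of such $k\in I'$ is at most

$$\frac8{\kappa_0^2}+\frac{|I|}m\le\frac{18}{\kappa_0^2m}|I'|.$$

Lemma 6.1 now gives $\operatorname{Cost}^s(\delta,\delta/2)\ge\kappa_0^2m/36-1$. Take $K:=\max\{J,8/\tau^2,36/\kappa_0^2\}$ and pass to the supremum over $n$. □

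## 7 The Critical Multiplier Radius

We can now state the main result.

**Theorem 7.1** (Critical radius)**.** *Let $X$ and $H$ be real Hilbert spaces, and let $B:X\times X\to H$ be bounded, symmetric and bilinear. Consider the class and the cost of Definitions 2.1 and 2.2. Put $D_*:=2c/\beta(B)$, with $D_*=\infty$ if $\beta(B)=0$.*

(a) *If $D<D_*$, there are $r,K>0$, depending only on $B$ and the class constants, such that*

$$\operatorname{Cost}(\delta,\varepsilon)\le K/\varepsilon\qquad\text{for all }\delta\in(0,r],\ \varepsilon>0.$$

*The deterministic Algorithm 3.1 attains this bound.*

(b) *If $D>D_*$ and $L\ge L_0(B,c,D)$, then*

$$\operatorname{Cost}(\delta,\delta/2)=\infty\qquad\text{for all }\delta\in(0,1].$$

*For deterministic methods, this remains true for pure equality constraints.*

*Proof.* For (a), choose $b$ with $\beta(B)<b<2c/D$, and apply Lemma 2.4(c) and Theorem 5.2. Part (b) is Theorem 6.3. □

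With $\lambda^0=0$, the number $D$ is merely a bound on the size of the multiplier. We thus obtain an exact condition under which the convergence without multiplier proximity in [3] has a uniform first-order counterpart.

**Corollary 7.2.** *Restrict the class to $\lambda^0=0$. Then the following statements are equivalent.*

(i) *$(\mu_k,B(v_k,v_k))\to0$ whenever $v_k\rightharpoonup0$ and $\mu_k\rightharpoonup0$.*

(ii) *For all class constants, there are $r,K>0$ with $\operatorname{Cost}(r,\varepsilon)\le K/\varepsilon$ for all $\varepsilon>0$.*

(iii) *For all class constants, there is $\delta\in(0,1]$ with $\operatorname{Cost}(\delta,\delta/2)<\infty$.*

*Proof.* By Lemma 2.4(b), statement (i) means that $\beta(B)=0$. Thus (i) implies (ii) by Theorem 7.1(a), and (ii) clearly implies (iii). If $\beta(B)>0$, then Theorem 6.3 contradicts (iii) for large $D$ and $L$. □

The constants in the next result do not depend on the spaces, so it applies to families of discretizations.

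**Theorem 7.3** (Cost and packing numbers)**.** *Let $0<b_-<2c/D<b_+$, $\kappa_-\in(0,1)$ and $\Lambda_0>0$. Suppose that $L\ge L_0(b_+,c,D,\Lambda_0)$. There are $\kappa_+\in(0,1)$ and $r,K>0$, depending only on these numbers and the class constants, such that*

$$K^{-1}n_B(b_+,\kappa_+)^{1/K}-1\ \le\ \operatorname{Cost}^s(\delta,\varepsilon)\ \le\ \frac{(n_B(b_-,\kappa_-)+2)^K}\varepsilon$$

*for all $X$, $H$ and $B$ with $\|B\|\le\Lambda_0$, and all $0<2\varepsilon\le\delta\le r$. The upper bound also holds for $\operatorname{Cost}(\delta,\varepsilon)$.*

*Proof.* The lower bound is Theorem 6.5. The upper bounds follow from Lemma 2.4(d), (e) and Theorem 5.2. □

## 8 Applications

### 8.1 Constraints with Vanishing Essential Curvature

If $G$ is affine except for finitely many scalar components, then $B$ takes values in a finite-dimensional space, and $\beta(B)=0$. This covers the aggregated complementarity constraints $x\ge0$, $y\ge0$, $(x,y)_{L^2}=0$ of [3, Section 8.2], although they are not weakly continuous.

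We also have $\beta(B)=0$ if $G$ is completely continuous. Indeed, let $v_k\rightharpoonup0$ with $\|v_k\|\le1$, and let $s\in(0,1]$. By (2.1),

$$\|G(\bar x+sv_k)+G(\bar x-sv_k)-2G(\bar x)-s^2B(v_k,v_k)\|\le\omega(s)s^2.$$

Hence $\limsup_k\|B(v_k,v_k)\|\le\omega(s)$, and we can let $s\to0$.

In both cases, Algorithm 3.1 converges locally at cost $O(1/\varepsilon)$ from $\lambda^0=0$.

### 8.2 State Constraints with Measure Multipliers

Let $\Omega\subseteq\mathbb R^n$, $n\le3$, be a bounded convex domain. Let $S(u)$ solve $-\Delta y+y^3=u$ with zero boundary values. As in [3, Section 8.1], minimize a quadratic tracking functional over box-constrained controls $u\in L^2(\Omega)$, subject to $S(u)\ge y_c$ with $y_c\in Y:=C(\overline\Omega)$. Suppose that $\bar u$ has a multiplier in $Y^*$ and satisfies SOSC with respect to $Y$.

Take $H:=H^2(\Omega)\cap H_0^1(\Omega)$, $G:=S$ and $\mathcal K:=\{y\in H:y\ge y_c\}$. By the implicit function theorem, $S$ is smooth as a map into $H$. Let $\iota:H\to Y$ be the embedding. The measure multiplier restricts to an element of $H^*\cong H$, and the Lagrangian changes only by a constant.

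The embedding maps the tangent cone of the constraint set in $H$ into the one in $Y$. So the extended critical cone in $H$ with parameter $\eta/\max\{1,\|\iota\|\}$ lies in the extended critical cone in $Y$ with parameter $\eta$. Thus SOSC holds in $H$.

With $\bar y=S(\bar u)$, we have

$$B(v,v)=-(-\Delta+3\bar y^2)^{-1}\big(6\bar y\,(S'(\bar u)v)^2\big).$$

Since $\iota$ is compact, $v_k\rightharpoonup0$ implies $B(v_k,v_k)\to0$ in $H$. Therefore $\beta(B)=0$, and Theorem 7.1(a) applies without a Slater condition or a multiplier estimate. Note, however, that each projection onto $\mathcal K$ is now a convex fourth-order obstacle problem.

### 8.3 Componentwise Complementarity and Rank-One Constraints

Let $X=\ell^2\times\ell^2$, $H=\ell^2$ and $G(x,y)=(x_iy_i)_i$. For $v=(x,y)$, we have $B(v,v)=2(x_iy_i)_i$, and $\|B\|=1$. The sequences $v_k=(e_k,e_k)/\sqrt2$ and $\mu_k=e_k$ show that $\beta(B)=1$. The critical radius is therefore $2c$, whereas it is infinite for the aggregated constraint.

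Now truncate to $m$ complementary pairs. The same vectors give $n_B(1,\kappa)\ge m$. If unit vectors $v=(x,y)$ and $\mu$ satisfy $(\mu,B(v,v))>b$, then $\|x\|_\infty>b/2$. For $b<1$, the $2m$ vectors $(\pm e_i,0)$ thus form a $(b,b/2)$-dictionary.

As a second example, let $X=\mathbb R^m$ and $G(x)=\frac12xx^T$, with the Frobenius norm on symmetric matrices. Then $B(v,v)=vv^T$ and $\|B\|=1$. Hoeffding's inequality for random sign vectors gives $\lfloor e^{\kappa^2m/4}\rfloor$ unit vectors $v_k$ with pairwise scalar products of modulus at most $\kappa$. Taking $\mu_k=v_kv_k^T$, we obtain $n_B(1,\kappa)\ge\lfloor e^{\kappa^2m/4}\rfloor$. A volume comparison gives $n_B(b,1/2)\le3^m$ for every $b>0$.

Theorems 5.2 and 6.5, together with Lemma 2.4, yield the following bounds on $\operatorname{Cost}^s(\delta,\varepsilon)$ for the classes with these second derivatives. They hold for sufficiently large $L$ and $0<2\varepsilon\le\delta\le r$, with $r$ and $K$ independent of $m$.

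| Second derivative | $D<2c$ | $D>2c$, lower bound | $D>2c$, upper bound |
|---|---|---|---|
| $m$ componentwise products | $\le K/\varepsilon$ | $K^{-1}m^{1/K}-1$ | $(m+1)^K/\varepsilon$ |
| $vv^T$ on $\mathbb R^m$ | $\le K/\varepsilon$ | $K^{-1}e^{m/K}-1$ | $e^{Km}/\varepsilon$ |

## 9 Final Remarks

For uniform first-order convergence under SOSC in Hilbert spaces, the admissible multiplier error is $2c/\beta(B)$. A multiplier estimate is unnecessary when the essential curvature vanishes. Otherwise, no amount of primal proximity can replace it in the worst case.

We have not decided the boundary case $D=2c/\beta(B)$, and the two exponents in Theorem 7.3 do not match. The tree search in Algorithm 3.1 needs the class constants and can be very large, so with a nonempty dictionary it is mainly a tool for proving complexity bounds. It also remains open what replaces the threshold when the primal space or the constraint space is not a Hilbert space.

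## References

[1] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

[2] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

[3] E. Börgens, C. Kanzow, and D. Steck. Local and global analysis of multiplier methods for constrained optimization in Banach spaces. *SIAM J. Control Optim.*, 57(6):3694–3722, 2019. Numbering refers to the preprint of January 22, 2019.

[4] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48:63–105, 2001.

[5] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.*, 166(3):968–982, 2015.

[6] C. Clason, S. Mazurenko, and T. Valkonen. Acceleration and global convergence of a first-order primal-dual method for nonconvex problems. *SIAM J. Optim.*, 29(1):933–963, 2019. Numbering refers to arXiv:1802.03347.

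[7] A. De Marchi and P. Mehlitz. Local properties and augmented Lagrangians in fully nonconvex composite optimization. arXiv:2309.01980.

[8] H. W. Engl, K. Kunisch, and A. Neubauer. Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. *Inverse Problems*, 5(4):523–540, 1989.

[9] D. Fernández and M. Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. *Math. Program.*, 125(1):47–73, 2010.

[10] D. Fernández and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM J. Optim.*, 22(2):384–407, 2012.

[11] S.-P. Han and O. L. Mangasarian. Exact penalty functions in nonlinear programming. *Math. Program.*, 17:251–269, 1979.

[12] C. Kanzow and D. Steck. On error bounds and multiplier methods for variational problems in Banach spaces. *SIAM J. Control Optim.*, 56(3):1716–1738, 2018.

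[13] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[14] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 185:1–35, 2021.

[15] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1(2):97–116, 1976.

[16] A. Uihlein and W. Wollner. Stabilized SQP methods in Hilbert spaces. arXiv:2312.14801.
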